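\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Wcal}{\mathcal{W}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\operatorname{\mathbb E}}
\newcommand{\be}{b^{\mathtt{E}}}
\newcommand{\bi}{b^{\mathtt{I}}}
\newcommand{\Li}{L^{\mathtt{I}}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{re}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of empirical ergodicity for mean-field and
self-interacting Langevin dynamics}
\author{Claude}
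\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Du showed that the invariant measure of a weakly interacting
McKean--Vlasov Langevin equation is approximated at a polynomial rate by
the empirical measure of one path, either of the equation itself or of
its self-interacting version. We derive both theorems from a single
coupling estimate, obtained by adding two It\^o inequalities along a
smooth reflection in $\Real^{d+1}$. The proof is self-contained. It works
under a weaker smallness condition and gives the rate $t^{-\varepsilon}$
in the $1$-Wasserstein distance for every $\varepsilon<\frac1{2d}$, for
both dynamics.
\end{abstract}

\section{Introduction}

We study the mean-field Langevin equation on $\Real^{2d}$,
\begin{equation}\label{mf}
\left\{\begin{aligned}
\d X_t&=V_t\,\d t,\\
\d V_t&=\big(\be(X_t)+\bi(X_t,\Lcal(X_t))-\gamma V_t\big)\,\d t
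        +\sqrt{2\gamma}\,\d B_t,
\end{aligned}\right.
\end{equation}
in which $B$ is a $d$-dimensional Brownian motion, $\gamma>0$ is the
friction, $\Lcal(X_t)$ is the law of $X_t$, and
$\bi(x,\nu):=\int\bi(x,y)\,\nu(\d y)$. The external force $\be$ and the
interaction $\bi$ are Lipschitz, and need not be gradients.

One would like to recover the invariant measure $\mu^*$ of \eqref{mf}
from the empirical measure
$\Ecal_t(X,V):=\int_0^1\delta_{(X_{ts},V_{ts})}\,\d s$ of a single path.
As $\Lcal(X_t)$ is unknown in practice, one also substitutes the
empirical measure for it in the drift. The result is a self-interacting
diffusion (cf.~\cite{BLR}):
\begin{equation}\label{si}
\left\{\begin{aligned}
\d Z_t&=W_t\,\d t,\\
\d W_t&=\big(\be(Z_t)+\bi(Z_t,\Ecal_t(Z))-\gamma W_t\big)\,\d t
        +\sqrt{2\gamma}\,\d B_t.
\end{aligned}\right.
\end{equation}
This method was justified for monotone coefficients in \cite{DJL} and for
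non-degenerate noise in \cite{CD1}. Time-discrete versions are analysed
in \cite{CP,ABCK} under global contraction hypotheses. Cao and Du
\cite{CD} treated the degenerate equations \eqref{mf} and \eqref{si},
with forces that are dissipative only at long range.

Our purpose is to give a simpler proof of the two theorems of \cite{CD}.
The original argument switches between reflection and synchronous
coupling through cut-off functions, and estimates a distance glued from
two norms in three separate regimes. It then needs a continuity argument
for \eqref{si}, Schuh's contraction theorem for the nonlinear equation
\cite[Theorem~12]{Schuh}, and the Markovian estimate
\cite[Theorem~5.1]{CD1}. The proof below quotes only textbook results.

As in \cite{DJL,CD1,CD}, both dynamics are compared with a Markovian
equation in which the measure argument is frozen at some $\nu$:
\begin{equation}\label{frozen}
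\left\{\begin{aligned}
\d Y_t&=U_t\,\d t,\\
\d U_t&=\big(\be(Y_t)+\bi(Y_t,\nu)-\gamma U_t\big)\,\d t
        +\sqrt{2\gamma}\,\d B'_t.
\end{aligned}\right.
\end{equation}
Three choices shorten the comparison. First, we give the noise one extra
coordinate and reflect it at all times, in a direction that never
degenerates. No cut-off and no limit of couplings is then needed. Second,
we add a bounded concave function of one norm to a smoothed version of
the other, so that nothing has to be glued. Third, we bound the
time-integrated effect of an \emph{arbitrary} adapted error in the
measure argument, and show that this error is halved
(Proposition~\ref{key}). The two theorems, and the existence and
uniqueness of $\mu^*$, all rest on this bound.

Several ingredients are borrowed. The norm $r_s$ below and the direction
$x+\gamma^{-1}v$ of reflection come from Eberle, Guillin and Zimmer
\cite{EGZ}, and concave functions with Gaussian derivative from
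\cite{Eberle}. The norm $r_l$ and the computation in Lemma~\ref{energy}
are due to Schuh \cite{Schuh}. Additive costs appear in \cite{EGZ2}. The
closest precedent for ours is the appendix of Monmarch\'e and Wang
\cite{MW}, who use a translation-invariant additive cost to simplify
Schuh's contraction argument, under different assumptions on the force.
Their cost grows quadratically, and they reach $\Wcal_1$ through a limit
of couplings and a subdivision argument. Ours is Lipschitz, which is what
allows it to absorb an arbitrary error in the drift. Finally, the Fourier
method of Section~\ref{fouriersec} is that of \cite{Kloeckner,Riekert}.
We include it in full; the general bound of \cite[Theorem~1.1]{SWWZ}
would give only the exponent $1/(4d+1)$ here.

The theorems are stated in Section~\ref{results} and proved in
Section~\ref{proofs}, apart from a result on \eqref{frozen} which
occupies Section~\ref{markovsec}.

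Some notation is needed. We write $\abs{\cdot}$ and
$\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product,
and $\mu(\phi):=\int\phi\,\d\mu$. The set $\Pcal_1(\Real^n)$ consists of
the probability measures with $\norm{\mu}_1:=\mu(\abs{\cdot})<\infty$. It
is complete for the $1$-Wasserstein distance $\Wcal_1$. The position
marginal of a measure $\mu$ on $\Real^{2d}$ is $\mu_X$. Solutions of
\eqref{mf} are taken in the usual class, with first moment locally
bounded in time. The constant $C$ never depends on $t$, and $(M_t)$
stands for a martingale; both may change from line to line.

\section{Main results}\label{results}

The forces are those considered in \cite{CD,Schuh}.

\begin{assum}\label{ass}
The map $\bi:\Real^{2d}\to\Real^d$ is $\Li$-Lipschitz, and
$\be(x)=-Kx+g(x)$. Here $K$ is symmetric, with extreme eigenvalues
$0<\kappa\le L_K$, the map $g$ is $L_g$-Lipschitz, and for some $R\ge0$
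\[
\langle g(x)-g(x'),x-x'\rangle\le0\qquad\text{whenever }\abs{x-x'}\ge R.
\]
Moreover, $L_g<\gamma\sqrt{\kappa/2}$.
\end{assum}

Put $L:=L_K+L_g$, $\alpha:=2L\gamma^{-2}$ and
$\tau:=\min\{1/8,\ \gamma^{-2}\kappa/2-\gamma^{-4}L_g^2\}>0$. Define two
norms on $\Real^{2d}$ by
\begin{align*}
r_l(x,v)^2&:=\gamma^{-2}\langle Kx,x\rangle+\tfrac12\gamma^{-2}\abs{v}^2
  +\tfrac12\abs{(1-2\tau)x+\gamma^{-1}v}^2,\\
r_s(x,v)&:=\alpha\abs{x}+\abs{x+\gamma^{-1}v},
\end{align*}
and let
\[
\tilde R:=\frac{8\cdot\mathbb I_{\{R>0\}}+L_gR^2}{\tau\gamma^2},\qquad
R_0:=\sup\{r_s(z):r_l(z)^2\le\tilde R\},\qquad
\Lambda:=\frac{LR_0^2}{4}.
\]
Our weak interaction condition is
\begin{equation}\label{small}
\Li\le\ell:=\tfrac18\,\gamma\tau\sqrt\kappa\,e^{-\Lambda}.
\end{equation}

\begin{theo}\label{thmMF}
Under Assumption~\ref{ass} and \eqref{small}, equation \eqref{mf} has
exactly one invariant measure $\mu^*$ in $\Pcal_1(\Real^{2d})$, and all
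its moments are finite. If $(X,V)$ solves \eqref{mf} with
$\e[\abs{X_0}+\abs{V_0}]<\infty$ and if $0<\varepsilon<\frac1{2d}$, then
for some $C$
\[
\e[\Wcal_1(\Ecal_t(X,V),\mu^*)]\le Ct^{-\varepsilon},\qquad t>0.
\]
\end{theo}

The self-interacting dynamics obeys the same bound.

\begin{theo}\label{thmSI}
Under Assumption~\ref{ass} and \eqref{small}, if $(Z,W)$ solves
\eqref{si} with $\e[\abs{Z_0}+\abs{W_0}]<\infty$ and if
$0<\varepsilon<\frac1{2d}$, then for some $C$
\[
\e[\Wcal_1(\Ecal_t(Z,W),\mu^*)]\le Ct^{-\varepsilon},\qquad t>0.
\]
\end{theo}

\begin{re}
These statements contain \cite[Theorems~2.1 and~2.2]{CD}. The condition
imposed there is
\begin{equation}\label{CDsmall}
\Li\le\frac{e^{-\Lambda_1}}{1+(1-e^{-\Lambda_1})\kappa/L}\,
\min\Big\{\frac{\gamma\tau}{12}\sqrt{2\kappa}\,\min\{1,\alpha\},\
\frac L4\Big\},\qquad \Lambda_1:=\frac{LR_1^2}{4},
\end{equation}
where, with
$\Delta:=r_s-\frac12\min\{1,\alpha,\frac{2\alpha\gamma}{3\sqrt{L_K}}\}\,r_l$,
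\[
R_1:=\sup\{r_s(z):\Delta(z)\le D\},\qquad
D:=\sup\{\Delta(z):r_l(z)^2\le\tilde R\}.
\]
Since $r_l^2\le\tilde R$ implies $\Delta\le D$, we have $R_0\le R_1$. As
$\sqrt2/12<1/8$, \eqref{CDsmall} implies \eqref{small}. In \cite{CD} one
also needs second moments at time $0$, $\varepsilon<1/4$, and for
\eqref{si} a further upper bound on $\varepsilon$ depending on the
coefficients.
\end{re}

\begin{re}
Formula (3.5) of \cite{CD} prints $r_l\le\tilde R$ in the definition of
$D$. We have restored the square, which is present in \cite{Schuh} and is
used in the proof of \cite[Lemma~3.1]{CD}. Our theorems cover the printed
version too when $R=0$ or $\tilde R\ge1$, but that version is false in
general.

To see this, take $d=1$, $K=1$, $\gamma=5$ and $g(x)=-x+4a\tanh(x/a)$, so
that $L_g=3$ and $R=8a$ is admissible. Let $\bi(x,y)=ky$, where
$k\le\frac12$ is half the minimum in \eqref{CDsmall}; it does not depend
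on $a$. The law with density proportional to
$\exp(-x^2+4a^2\log\cosh(x/a)+kmx-v^2/2)$ is invariant if its mean
position $\Phi(m)$ equals $m$. We have $\Phi(0)=0$, and
$\Phi(m)\le km/2+2a$ by integration by parts. Also, $\Phi'(0)/k$ is the
variance of the position at $m=0$, which is of order $a^2$ as
$a\to\infty$ by Laplace's method. For large $a$ there are therefore
several invariant measures. The rescaling \eqref{scale} below preserves
this fact and the ratio of $\Li$ to the minimum in \eqref{CDsmall}, while
it multiplies the printed $\Lambda_1$ by $s^2$. So the printed hypothesis
holds for small $s$.
\end{re}

\section{Proofs of Theorems \ref{thmMF} and \ref{thmSI}}\label{proofs}

\subsection{Preliminaries}

Assumption~\ref{ass} and \eqref{small} are in force from now on. We shall
use the following fact about the frozen equation. Its proof, in
Section~\ref{markovsec}, relies on Lemma~\ref{energy} and
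Proposition~\ref{key}, neither of which depends on it.

\begin{theo}\label{thmMarkov}
There is a probability measure $\mu^*$ with moments of all orders that is
invariant for \eqref{frozen} with $\nu=\mu^*_X$. For each
$0<\varepsilon<\frac1{2d}$, the corresponding stationary solution $\xi$
satisfies $\e[\Wcal_1(\Ecal_t(\xi),\mu^*)]\le Ct^{-\varepsilon}$ for
$t\ge1$.
\end{theo}

For $s>0$, the rescaling
\begin{equation}\label{scale}
(X_t,V_t)\longmapsto(sX_{t/s},V_{t/s})
\end{equation}
preserves the form of \eqref{mf}--\eqref{frozen}. It divides $\gamma$ by
$s$, divides $K,L_g,\Li,\ell$ by $s^2$, multiplies
$R,\tilde R^{1/2},R_0$ by $s$, and fixes $\tau,\alpha,\Lambda$. Taking
$s=\gamma$, \emph{we may and do assume $\gamma=1$}. Then
\[
r_s(x,v)=2L\abs{x}+\abs{x+v},\qquad r_l(x,v)\ge\sqrt\kappa\,\abs{x},\qquad
\tau\le\tfrac18,\qquad \tau\le\tfrac12L_K\le\tfrac12L.
\]

\begin{lemma}\label{energy}
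Let $Q:=r_l^2$. Then $\nabla_v^2Q=2I_d$ and $\abs{\nabla_vQ}\le2r_l$. If
$x,y,v\in\Real^d$ and $w=g(y+x)-g(y)$, then at the point $(x,v)$
\[
\langle\nabla_xQ,v\rangle+\langle\nabla_vQ,-Kx+w-v\rangle+2\tau Q
\le L_gR\min\{\abs{x},R\}.
\]
\end{lemma}

\begin{proof}
With $a=1-2\tau$ we have $\nabla_xQ=2Kx+a(ax+v)$ and
$\nabla_vQ=v+(ax+v)$, whence the first two claims. The left-hand side of
the inequality equals
\[
\big[-(1-4\tau)\langle Kx,x\rangle+\tau a^2\abs{x}^2+\abs{w}^2\big]
-\abs{v-w}^2+a\langle x,w\rangle .
\]
The bracket is at most $(-\kappa/2+\tau+L_g^2)\abs{x}^2\le0$. The last
term is nonpositive if $\abs{x}\ge R$, and at most $L_gR\abs{x}$
otherwise.
\end{proof}

\subsection{Convergence of mean-field dynamics}

Equations \eqref{mf} and \eqref{si} are both of the form
\begin{equation}\label{general}
\d X_t=V_t\,\d t,\qquad
\d V_t=\big(\be(X_t)+\bi(X_t,\nu_t)-V_t\big)\,\d t+\sqrt2\,\d B_t,
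\end{equation}
where $(\nu_t)$ is a progressively measurable process in
$\Pcal_1(\Real^d)$ and $\e[\norm{\nu_t}_1]$ is locally bounded. For
\eqref{si} with integrable initial value, this last property follows from
Gronwall's inequality applied to $\sup_{s\le t}\abs{(Z_s,W_s)}$.

\begin{prop}\label{key}
Let $\zeta=(X,V)$ solve \eqref{general} with $\e[\abs{\zeta_0}]<\infty$,
and let $\nu\in\Pcal_1(\Real^d)$ and $\mu\in\Pcal_1(\Real^{2d})$. On an
extension of the probability space there is a solution $\xi=(Y,U)$ of
\eqref{frozen} with initial law $\mu$ such that the process
\[
N_t:=\kappa^{-1/2}r_l(\zeta_t-\xi_t)\ge\abs{X_t-Y_t}
\]
satisfies
\begin{equation}\label{half}
\int_0^t\e[N_s]\,\d s\le C(1+\e[N_0])
+\frac12\int_0^t\e[\Wcal_1(\nu_s,\nu)]\,\d s .
\end{equation}
If $\nu_t\equiv\nu$, then in addition
\begin{equation}\label{mixing}
\e[N_t]\le C(1+\e[N_0])\,e^{-ct}.
\end{equation}
The constants $C,c>0$ depend only on $K$, $L_g$ and $R$.
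\end{prop}

We first construct the coupling for $R>0$. Adjoin to the filtered
probability space a time-zero variable $\xi_0$ of law $\mu$ and an
independent scalar Brownian motion $\hat B$. Write
\[
(x_t,v_t):=\zeta_t-\xi_t,\qquad h_t:=x_t+v_t,\qquad
\mathbf n_t:=\frac{(h_t,e^{-t})}{\sqrt{\abs{h_t}^2+e^{-2t}}}\in\Real^{d+1}.
\]
Let $\theta_t$ consist of the first $d$ coordinates of $\mathbf n_t$, and
let $\xi$ solve \eqref{frozen} with
\[
\d B'_t=\d B_t-2\theta_t\,\d\omega_t,\qquad
\d\omega_t:=\langle\mathbf n_t,\d(B_t,\hat B_t)\rangle .
\]
As $\zeta$ is given, this is an equation for $\xi$ alone. Its
coefficients are adapted and Lipschitz, uniformly on bounded time
intervals, so it has a unique solution. The process $B'$ consists of the
first $d$ coordinates of
$\int(I_{d+1}-2\mathbf n\mathbf n^{\mathsf T})\,\d(B,\hat B)$. By
L\'evy's characterization, $B'$ and $\omega$ are Brownian motions.

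Put $w_t:=g(X_t)-g(Y_t)$ and $\beta_t:=\bi(X_t,\nu_t)-\bi(Y_t,\nu)$. Then
\begin{equation}\label{diff}
\d x_t=v_t\,\d t,\qquad
\d v_t=(-Kx_t+w_t+\beta_t-v_t)\,\d t+\sqrt8\,\theta_t\,\d\omega_t,
\end{equation}
and $\lambda_t:=\abs{\theta_t}\le1$ satisfies
\begin{equation}\label{lambda}
(1-\lambda_t^2)\abs{h_t}
=\frac{e^{-2t}\abs{h_t}}{\abs{h_t}^2+e^{-2t}}\le e^{-t}.
\end{equation}

Let $A:=\tilde R^{1/2}$, so that $\tau A^2=8+L_gR^2$. We record that
\begin{equation}\label{geometry}
r_s\le\frac{R_0}{A}\,r_l,\qquad R_0\ge\sqrt2A,\qquad\Lambda\ge8 .
\end{equation}
The first inequality holds by homogeneity. The second follows from
$r_l(x,0)^2\le(L+\frac12)\abs{x}^2\le\frac12r_s(x,0)^2$, and it gives
$\Lambda\ge LA^2/2\ge\tau A^2\ge8$.

Our cost will be a linear combination of $\Psi$ and $f(r_s)$, where
\[
\Psi:=\sqrt{Q+A^2}-A,\qquad
f(r):=\int_0^r\exp\Big(-\frac L4\Big(u^2+\frac{R_0u}{8}\Big)\Big)\d u .
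\]
In the next two lemmas all functions are evaluated at $(x_t,v_t)$, the
time index is dropped, and
\[
S:=L\big(\abs{x}+R_0\lambda^2\big),\qquad
\chi:=\mathbb I_{\{r_l\le4A/5\}}.
\]
The first lemma shows that $\Psi$ decays up to an error proportional to
$S\chi$. The second shows that $f(r_s)$ dissipates this same quantity.

\begin{lemma}\label{far}
$\d\Psi\le\big(-\frac\tau8r_l+\frac14S\chi+\abs{\beta}+e^{-t}\big)\,\d t+\d M_t$.
\end{lemma}

\begin{proof}
It\^o's formula, \eqref{diff}, Lemma~\ref{energy} and the concavity of
the square root give
\[
\d\Psi\le\Big(\frac{\Gamma-2\tau Q}{2\sqrt{Q+A^2}}+\abs{\beta}\Big)\d t+\d M_t,
\qquad\Gamma:=L_gR\min\{\abs{x},R\}+8\lambda^2 .
\]
Here $M$ is a martingale because $\abs{\nabla_v\Psi}\le1$.

If $\chi=0$, then $\Gamma\le\tau A^2\le\frac{25}{16}\tau Q$ and
$\sqrt{Q+A^2}\le\frac74r_l$. So the fraction is at most
$-\frac\tau8r_l$.

If $\chi=1$, we bound the fraction by $\Gamma/(2A)$. Since
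$\tau L_g\le L_KL_g/2\le L^2/8$, we have
$L_gR\le\sqrt{\tau L_g}\,A\le LA/\sqrt8$. By \eqref{geometry} we also
have $8\le\tau A^2\le LAR_0/\sqrt8$. Hence
$\Gamma/(2A)\le S/\sqrt{32}$. Next, $\abs{h}\le r_s\le R_0$, so by
\eqref{lambda}
\[
r_l\le r_l(x,-x)+r_l(0,h)\le\sqrt{L+1}\,\abs{x}+\abs{h}
\le\sqrt{L+1}\,\big(\abs{x}+R_0\lambda^2\big)+e^{-t}.
\]
As $\tau^2(L+1)\le\frac1{16}L^2+\frac14L^2$, this yields
$\tau r_l\le\frac{\sqrt5}4S+e^{-t}$. Therefore
\[
\frac{\Gamma}{2A}+\frac\tau8r_l\le\frac{\sqrt{32}+\sqrt5}{32}\,S+e^{-t}
\le\frac S4+e^{-t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{near}
$\d f(r_s)\le\big(-\frac78e^{-\Lambda}S\chi+\abs{\beta}+2Le^{-t}\big)\,\d t+\d M_t$.
\end{lemma}

\begin{proof}
By \eqref{diff}, $\d h=q\,\d t+\sigma h\,\d\omega$, where
$\abs{q}\le L\abs{x}+\abs{\beta}$ and
$\sigma:=\sqrt8\,(\abs{h}^2+e^{-2t})^{-1/2}$ is a locally bounded scalar.
Let $G>0$ be the stochastic exponential of $\int\sigma\,\d\omega$. Then
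$\d(h/G)=(q/G)\,\d t$, so the product rule for $\abs{h}=G\abs{h/G}$ gives
$\d\abs{h}\le\abs{q}\,\d t+\sqrt8\lambda\,\d\omega$. Also
$\d\abs{x}\le(\abs{h}-\abs{x})\,\d t$, because $\d x=(h-x)\,\d t$. Thus
\[
\d r_s\le\big(2L\abs{h}-L\abs{x}+\abs{\beta}\big)\,\d t
+\sqrt8\lambda\,\d\omega .
\]
We have $0<f'\le1$ and $4f''(r)=-L(2r+R_0/8)f'(r)$. Moreover
$\abs{h}-\lambda^2r_s\le e^{-t}$ by \eqref{lambda}. It\^o's formula gives
\begin{align*}
\d f(r_s)&\le f'(r_s)\Big(2L(\abs{h}-\lambda^2r_s)-L\abs{x}
   -\tfrac18LR_0\lambda^2+\abs{\beta}\Big)\d t+\d M_t\\
&\le\big(-\tfrac18f'(r_s)S+\abs{\beta}+2Le^{-t}\big)\,\d t+\d M_t,
\end{align*}
where $M$ has a bounded integrand. If $\chi=1$, then \eqref{geometry}
gives $r_s\le\frac45R_0$ and
\[
f'(r_s)\ge e^{-(\frac{16}{25}+\frac1{10})\Lambda}\ge e^{-3\Lambda/4}
\ge e^2e^{-\Lambda}\ge7e^{-\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
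For $R>0$, set
\[
\rho:=\tfrac67f(r_s)+3e^{-\Lambda}\Psi .
\]
This function is bounded above and below by positive multiples of $r_l$.
Indeed, $f(r_s)\le r_s$ and $\Psi\le r_l$ everywhere, while
$f(r_s)\ge f'(R_0)r_s$ if $r_l\le A$, and $\Psi\ge(\sqrt2-1)r_l$ if
$r_l\ge A$. When the two lemmas are added with these weights, the terms
in $S\chi$ cancel. Since $\frac67+3e^{-8}<1$ and
$\frac38\tau e^{-\Lambda}r_l=3\ell N$, we are left with
\begin{equation}\label{sum}
\d\rho\le\big(-3\ell N+\abs{\beta}+Ce^{-t}\big)\,\d t+\d M_t .
\end{equation}

For $R=0$, take $B'=B$ and $\rho:=r_l$. Then \eqref{diff} holds without
noise, and Lemma~\ref{energy} gives
$\d r_l\le(-\tau r_l+\abs{\beta})\,\d t$. So \eqref{sum} holds again.

In both cases $\abs{\beta_t}\le\ell N_t+\ell\,\Wcal_1(\nu_t,\nu)$ by
\eqref{small}, and consequently
\[
\d\rho\le\big(-2\ell N+\ell\,\Wcal_1(\nu_t,\nu)+Ce^{-t}\big)\,\d t+\d M_t .
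\]
Integrating, taking expectations and using $\rho\ge0$ gives \eqref{half}.
If $\nu_t\equiv\nu$, choose $c\in(0,1)$ with $c\rho\le2\ell N$. Then
$\d(e^{ct}\rho)\le Ce^{-(1-c)t}\,\d t+\d M_t$, which gives
\eqref{mixing}.
\end{proof}

To prove the theorems, we apply the proposition with $\nu=\mu_X^*$ and
$\mu=\mu^*$, so that $\xi$ is the stationary process of
Theorem~\ref{thmMarkov}. Put
\[
J(t):=\int_0^t\e[\Wcal_1(\nu_s,\mu_X^*)]\,\d s<\infty .
\]
Pairing equal times shows that
$\Wcal_1(\Ecal_t(\zeta),\Ecal_t(\xi))\le\frac1t\int_0^t\abs{\zeta_s-\xi_s}\,\d s$.
Hence, by \eqref{half} and Theorem~\ref{thmMarkov},
\begin{equation}\label{reduction}
\e[\Wcal_1(\Ecal_t(\zeta),\mu^*)]\le Ct^{-\varepsilon}+C\,\frac{J(t)}t,
\qquad t\ge1 .
\end{equation}
The left-hand side is bounded for $t\le1$, so it remains to bound $J$.

\begin{proof}[Proof of Theorem~\ref{thmMF}]
The stationary process $\xi$ solves \eqref{mf}, so $\mu^*$ is invariant
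for \eqref{mf}. For any solution $\zeta$ we have $\nu_s=\Lcal(X_s)$, and
thus $\Wcal_1(\nu_s,\mu^*_X)\le\e[N_s]$. By \eqref{half},
$J(t)\le C+\frac12J(t)$. So $J$ is bounded, and \eqref{reduction} gives
the rate. A second use of \eqref{half} gives
$\int_0^\infty\Wcal_1(\Lcal(\zeta_s),\mu^*)\,\d s<\infty$, which excludes
any other invariant measure in $\Pcal_1(\Real^{2d})$.
\end{proof}

\subsection{Convergence of self-interacting dynamics}

\begin{proof}[Proof of Theorem~\ref{thmSI}]
Now $\zeta=(Z,W)$ and $\nu_t=\Ecal_t(Z)$. By \eqref{half} and
Theorem~\ref{thmMarkov}, for almost every $t\ge1$,
\[
J'(t)\le\frac1t\int_0^t\e[N_s]\,\d s+\e[\Wcal_1(\Ecal_t(Y),\mu_X^*)]
\le\frac{J(t)}{2t}+Ct^{-\varepsilon}.
\]
Equivalently, $(t^{-1/2}J)'\le Ct^{-\varepsilon-1/2}$. Since
$\varepsilon<\frac12$, integration from $1$ gives
$J(t)\le Ct^{1-\varepsilon}$, and \eqref{reduction} concludes the proof.
\end{proof}

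\section{Proof of Theorem \ref{thmMarkov}}\label{markovsec}

We separate the construction of $\mu^*$ from the estimate of the rate.

\begin{prop}\label{exist}
Some probability measure $\mu^*$ with moments of all orders is invariant
for \eqref{frozen} with $\nu=\mu_X^*$.
\end{prop}

\begin{prop}\label{fourier}
Let $\xi$ be a continuous stationary Markov process in $\Real^n$,
$n\ge2$, with semigroup $(P_t)$ and marginal law $\mu$. Suppose that
$\mu$ has moments of all orders and that, for some $c>0$,
\[
\Wcal_1(P_t(z,\cdot),\mu)\le C(1+\abs{z})e^{-ct},\qquad z\in\Real^n,\ t\ge0.
\]
Then for each $0<\varepsilon<1/n$ we have
$\e[\Wcal_1(\Ecal_t(\xi),\mu)]\le Ct^{-\varepsilon}$ for $t\ge1$.
\end{prop}

Theorem~\ref{thmMarkov} follows with $n=2d$, since \eqref{mixing} with
$\zeta_0=z$ and $\mu=\mu^*$ supplies the displayed hypothesis.

\subsection{Proof of Proposition \ref{exist}}

Fix $\nu\in\Pcal_1(\Real^d)$ and let $\mathcal A$ be the generator of
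\eqref{frozen}. By \eqref{small},
$\abs{g(0)+\bi(x,\nu)}\le\frac\tau8r_l(x,v)+C$. Lemma~\ref{energy} with
$y=0$ therefore gives
\[
\mathcal AQ\le-2\tau Q+L_gR^2+2r_l\big(\tfrac\tau8r_l+C\big)+2d\le C-\tau Q .
\]
Since $\abs{\nabla_vQ}^2\le4Q$, for every integer $p\ge2$ we get
\[
\mathcal AQ^p\le pQ^{p-1}(\mathcal AQ+4p)\le C_p-\tau Q^p .
\]
Each moment of the solution started at $0$ is thus bounded in time. The
semigroup is Feller, so the Krylov--Bogoliubov theorem provides an
invariant measure $\pi^\nu$ with moments of all orders.

Apply \eqref{half} with $\nu_t\equiv\nu'$, $\Lcal(\zeta_0)=\pi^{\nu'}$
and $\mu=\pi^\nu$. Dividing by $t$ and letting $t\to\infty$, we find
$\Wcal_1(\pi^{\nu'}_X,\pi^\nu_X)\le\frac12\Wcal_1(\nu',\nu)$. By Banach's
theorem, $\nu\mapsto\pi_X^\nu$ has a fixed point $\nu^*$, and we take
$\mu^*:=\pi^{\nu^*}$.\qed

\subsection{Proof of Proposition \ref{fourier}}\label{fouriersec}

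Fix $\eta\in(0,1)$ and $t\ge1$, and put $m_t:=\Ecal_t(\xi)-\mu$. For
$k\in\Real^n$, the function
$\psi_k:=e^{i\langle k,\cdot\rangle}-\mu(e^{i\langle k,\cdot\rangle})$ is
centred, $\abs{k}$-Lipschitz and bounded by $2$. Hence
\[
\mu(\abs{P_s\psi_k})\le\min\{2,\,C\abs{k}e^{-cs}\}
\le C\abs{k}^\eta e^{-c\eta s}.
\]
The Fourier transform of $m_t$ is
$\hat m_t(k)=\frac1t\int_0^t\psi_k(\xi_s)\,\d s$. By stationarity and the
Markov property,
\begin{equation}\label{variance}
\e[\abs{\hat m_t(k)}^2]\le\frac4t\int_0^\infty\mu(\abs{P_s\psi_k})\,\d s
\le\frac{C\abs{k}^\eta}{t}.
\end{equation}

Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and set
$\phi_1(z):=\phi(z)\min\{1,(2-t^{-\eta}\abs{z})_+\}$. This function is
$3$-Lipschitz and vanishes for $\abs{z}\ge2t^\eta$, so
$\norm{\nabla\phi_1}_{L^2}\le Ct^{n\eta/2}$. Let $\phi_2$ be its
convolution with the centred Gaussian density of covariance $a^2I_n$,
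where $a:=t^{-1/n}$. Then
\[
\abs{\phi(z)-\phi_2(z)}\le\abs{z}\,\mathbb I_{\{\abs{z}>t^\eta\}}+3\sqrt n\,a
\le t^{-1}\abs{z}^{1+1/\eta}+3\sqrt n\,a .
\]
By Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's
theorem,
\[
\abs{m_t(\phi_2)}\le Ct^{n\eta/2}
\Big(\int_{\Real^n}\abs{\hat m_t(k)}^2\abs{k}^{-2}e^{-a^2\abs{k}^2}\,\d k\Big)^{1/2}.
\]
Neither bound depends on $\phi$. As $n+\eta>2$, we have
$\int\abs{k}^{\eta-2}e^{-a^2\abs{k}^2}\,\d k=Ca^{2-n-\eta}$. Kantorovich
duality, Jensen's inequality and \eqref{variance} now give
\[
\e[\Wcal_1(\Ecal_t(\xi),\mu)]
\le C\big(t^{-1}+a+t^{(n\eta-1)/2}a^{1-(n+\eta)/2}\big)
\le Ct^{-1/n+n\eta}.
\]
It remains to choose $\eta$ with $n\eta\le1/n-\varepsilon$.\qed

\end{document}
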